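# Optimal Relative Stability of SISO Dead-Time Systems: High-Order Controller Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best relative stability boundary that a controller of order $k$ can achieve for a strictly proper single-input-single-output (SISO) plant with dead time $h$. For every such plant, every delay outside an explicit discrete set and all sufficiently large $k$, the infimum of the spectral abscissa is a real zero of an explicit Wronskian. For one parity of $k$ it is attained by exactly one controller, which assigns a real root of multiplicity $2k+2$. For the other parity it is not attained. If the plant has $n$ poles and $m$ zeros, the optimal decay rate multiplied by $h$ is $1.3254\ldots\,k-0.5524\ldots\,(n+m-1)\ln k$, plus an explicit constant depending on the parity, plus $o(1)$. The threshold on $k$ is not made explicit.

## 1. Introduction

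A closed-loop system is relatively stable if its characteristic roots lie to the left of a given line $\Re(s)=\sigma_0$. For a given SISO dead-time loop, Gumussoy (2012) computes all delays with this property, and Gumussoy, Bouzidi and Quadrat (2026) extend the crossing analysis to commensurate delays. In these works $\sigma_0$ is a design requirement. They do not say which requirements can be met.

Predictor feedback meets any requirement, but it is infinite-dimensional (Manitius and Olbrot, 1979). With a controller of fixed order one has to minimize the spectral abscissa, which is neither convex nor locally Lipschitz. Numerical methods search for local minima (Vanbiervliet et al., 2008). Global minima are known for particular low-order structures (Castaños et al., 2015; Michiels, Niculescu and Boussaada, 2023). For delay-free polynomial families with one affine constraint they are given by Blondel et al. (2012), where unattained infima also occur.

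Another approach is to assign one real root of high multiplicity. If all coefficients of the characteristic function are free, a root of maximal multiplicity is the rightmost root (Mazanti, Boussaada and Niculescu, 2021; Boussaada, Mazanti and Niculescu, 2022a), and the coefficients come from a Padé approximant (Boussaada, Mazanti and Niculescu, 2022b). In output feedback the coefficients are not free, since each pole and each zero of the plant imposes a constraint. Balogh et al. (2022) give necessary conditions and sufficient conditions for relative stabilization of real-rooted plants by static delayed feedback. Dominance of a multiple root does not by itself imply optimality. To our knowledge, no global optimality result is available for plants with arbitrary poles and zeros.

This paper makes two contributions, both for sufficiently large controller orders and for delays outside a discrete set. The first is the exact global solution of the fixed-order problem for every strictly proper SISO plant. The poles and zeros may be complex, multiple or unstable. The second is a closed-form expression for the optimal decay rate, with an error that tends to zero.

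We use two devices that appear in Balogh et al. (2022): an integral factorization at a multiple root, and the preservation of stability under differentiation. The new step is a rigidity argument. It shows that any controller at least as good as the multiple-root design must be close to that design, and then that it must be equal to it.

Section 2 states the problems. Section 3 derives two integral representations of the characteristic function and their limits. Section 4 contains the main results, Section 5 gives examples and Section 6 concludes.

**Notation:**

- $C$: a positive constant independent of $k$, which may change from line to line.
- $u\asymp v$: $|u|/C\le|v|\le C|u|$.
- $\mathrm{He}_r$: the monic Hermite polynomial of degree $r$ for the weight $e^{-x^2/2}$.
- $\mu_i(q)$: the moment $(2\pi)^{-1/2}\int_{\mathbb R} x^iq(x)e^{-x^2/2}dx$.

## 2. Problem Formulation

The plant is $k_Ge^{-hs}B(s)/A(s)$, where $h>0$, $k_G\neq0$, and $A,B$ are coprime monic real polynomials of degrees $n\ge1$ and $m$. We absorb $k_G$ into the controller.

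Fix an integer $d$ with $m+d<n$. A *controller of order $k$* is a pair of real polynomials $(X,Y)$ with $X$ monic of degree $k$ and $\deg Y\le k+d$. Its transfer function is $Y/X$. The standard case of a strictly proper plant and a proper controller is $d=0$. The characteristic function is
$$f(s)=P(s)+Q(s)e^{-hs},\qquad P=AX,\quad Q=BY,$$
and it is of retarded type. Its *spectral abscissa* is the largest real part of its roots. Let $\alpha_k$ be the infimum of the spectral abscissa over all controllers of order $k$. The boundary $\Re(s)=\sigma_0$ can be achieved with order $k$ if and only if $\sigma_0>\alpha_k$.

We study two problems:

1. Compute $\alpha_k$ and find all controllers that attain it.
2. Determine how $\alpha_k$ depends on the order, the delay and the plant.

**Remark 1.** The parameter $d$ also covers strictly proper plants with one input or one output and a common delay, and in particular dynamic state feedback. If the entries of the plant are $B_i/A$, then $Q=\sum B_iY_i$ with $\deg Y_i\le k$. Put $B=\gcd(B_i)$ and $m+d=\max\deg B_i$. By Bézout's identity and division with remainder, for $k\ge d$ these sums are exactly the polynomials $BY$ with $\deg Y\le k+d$.

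Let $\psi=0.62187\ldots$ be the positive solution of $\cosh\psi=\ln\coth(\psi/2)$, and put
$$y=\cosh\psi,\qquad \lambda=2\sinh\psi=1.32548\ldots,\qquad c=\coth\psi=1.81017\ldots$$
The number $\lambda$ is twice the Laplace limit. It is known from the asymptotics of Padé approximants of the exponential (Saff and Varga, 1978). The locations of the poles and zeros enter our formula through
$$\theta(h)=\sum_{A(p)=0}\ \operatorname*{Res}_{s=p}\frac{e^{chs}}{A(s)B(s)} .\tag{1}$$
This is a nonzero exponential polynomial in $h$, so its zeros are isolated. Unless stated otherwise, **we assume $\theta(h)\ne0$.**

Define $\varepsilon\in\{0,1\}$ by $(-1)^{k+m+\varepsilon}\theta(h)>0$. Put $r=n+m-1$, $\nu=2k+d+2-\varepsilon$ and
$$\rho_k^*=\nu\sinh\psi-\tanh\psi\left[r\ln\frac{4ky^2}{h}+(n-m-d-\varepsilon)\psi+\ln|\theta(h)|\right].\tag{2}$$
Let $W_k$ be the Wronskian of the $\nu$ functions
$$s^iA(s)\quad(0\le i\le k-\varepsilon),\qquad s^iB(s)e^{-hs}\quad(0\le i\le k+d).$$
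It is a polynomial multiplied by an exponential. It vanishes at $\sigma$ exactly when the linear equations
$$f(\sigma)=f'(\sigma)=\dots=f^{(\nu-1)}(\sigma)=0,\qquad \deg X\le k-\varepsilon,\quad\deg Y\le k+d,\tag{3}$$
have a nonzero solution $(X,Y)$.

Rescaling time multiplies poles, zeros and characteristic roots by $h$, and replaces $\theta(h)$ by $h^{-r}\theta(h)$. We therefore take $h=1$ until Section 4.3 and write $\theta=\theta(1)$.

## 3. Integral Representations of the Characteristic Function

### 3.1 Functions without Roots in a Half-Plane

**Lemma 1.** *Let $F=(Pe^s+Q)/P_0$ be entire, where $P\ne0$, $Q$ and $P_0$ are real polynomials. Assume that $F$ has no zeros in $\Re(s)>\sigma$.*

1. *$\Re(F'/F)\ge1/2$ at every point of $\Re(s)\ge\sigma$ where $F\ne0$.*
2. *The nonzero Taylor coefficients $c_j$ of $F$ at $\sigma$ have the same sign, and $c_ic_{j+2}\le c_{i+2}c_j$ for $i\le j$.*

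*Proof.* Take $\sigma=0$. The function $F$ has exponential type and is polynomially bounded on the imaginary axis. The factorization theorem for the Cartwright class (Levin, 1996, Lecture 17) gives
$$F(s)=\text{const}\cdot s^{j_0}e^{bs}\lim_{T\to\infty}\prod_{0<|z|<T}(1-s/z).$$
Here $z$ runs over the zeros, and $b$ is the mean of the limits of $x^{-1}\ln|F(x)|$ as $x\to\pm\infty$. Thus $b=1/2$ if $Q\ne0$, and $b=1$ otherwise. Logarithmic differentiation gives the first assertion.

The factorization also shows that $F$ is a locally uniform limit of real Hurwitz polynomials. The coefficients of such a polynomial have one sign. They satisfy $c_jc_{j+3}\le c_{j+1}c_{j+2}$, because all minors of its Hurwitz matrix are nonnegative when the coefficients are positive (Asner, 1970). Hence $c_j/c_{j+2}$ is nondecreasing in $j$, and the second assertion follows in the limit. ∎

In particular, if $F=Pe^s+Q$ has no zeros in $\Re(s)>\sigma$, then neither has any derivative of $F$. Moreover, a zero of a derivative on $\Re(s)=\sigma$ is a zero of all lower derivatives.

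**Lemma 2.** *Let $0\le a\le l$ be integers, and let $q\neq0$ be a real polynomial whose zeros are real and larger than $1/2$. Then $\Phi(s)=\int_0^1t^a(1-t)^lq(t)e^{-st}dt$ has no zeros in $\Re(s)>0$.*

*Proof.* For $l=a$ and $q=1$, the function $\Phi$ is a multiple of $e^{-s/2}s^{-a-1/2}I_{a+1/2}(s/2)$. The zeros of this modified Bessel function are imaginary. Multiplying the integrand by $\tau-t$ replaces $\Phi$ by $\tau\Phi+\Phi'$. Lemma 1, applied to $e^s\Phi$, gives $\Re(\Phi'/\Phi)\ge-1/2$. So for $\tau>1/2$ this operation creates no zero in $\Re(s)>0$. Apply it $l-a$ times with $\tau=1$, and then once for each zero of $q$. ∎

The case $q=1$ is contained in Boussaada, Mazanti and Niculescu (2022a). The induction step is the classical Hermite–Poulain argument.

### 3.2 Two Representations

Put
$$N=k+n,\qquad M=k+m+d,\qquad a=M-r,\qquad l=N-r-\varepsilon .$$
Then $\nu=M+l+1$, $l-a=n-m-d-\varepsilon\ge0$ and $(-1)^l\theta<0$. From now on $k\to\infty$ and $\rho=\lambda k+O(\ln k)$. Estimates in $s$ are uniform on compact sets.

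The function $S(t)=\ln t+\ln|1-t|-\lambda t$ is strictly concave on $(0,1)$ and on $(1,\infty)$. Its maximizers on these intervals are
$$t_-=\frac1{1+e^\psi}=0.349\ldots,\qquad t_+=\frac1{1-e^{-\psi}}=2.159\ldots$$
Direct calculation gives
$$t_+-t_-=c,\quad \lambda t_+t_-=1,\quad \frac{t_+}{t_-}=e^{y+\psi},\quad \omega:=\frac{t_+-1}{1-t_-}=e^{y-\psi},\quad S''(t_\pm)=-4y(y\mp1).\tag{4}$$
In particular $S(t_+)=S(t_-)$.

We use two kernels, each with a constant $\beta$ and a lower limit $t_*$:
$$\kappa_1(s,t)=e^{-s(t-t_+)},\qquad\beta=1,\quad t_*=0;$$
$$\kappa_2(s,t)=\Big(\frac t{t_+}\Big)^r\Big(\frac{1+s/(\rho t)}{1+s/(\rho t_+)}\Big)^M,\qquad\beta=\frac{t_-}{t_+},\quad t_*=-\frac s\rho .$$
Note that $t^a\kappa_2$ is a polynomial in $t$. For a real polynomial $K$ and either kernel, define
$$U(s)=\int_{t_*}^1t^ae^{-\rho t}K(t)\kappa(s,t)\,dt,\qquad V(s)=\int_1^\infty t^ae^{-\rho t}K(t)\kappa(s,t)\,dt .$$

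*First representation.* Let $K=(1-t)^lq(t)$ with $\deg q\le r$. Integration by parts shows that
$$(s+\rho)^\nu\int_0^1t^aK(t)e^{-(s+\rho)t}dt=P(s)+Q(s)e^{-s},\tag{5}$$
where $\deg P\le N-\varepsilon$ and $\deg Q\le M$. The coefficients of $s^{N-\varepsilon}$ in $P$ and of $s^M$ in $Q$ are $a!\,q(0)$ and $\pm l!\,q(1)e^{-\rho}$. With the kernel $\kappa_1$ and $\Lambda=(s+\rho)^\nu e^{-t_+s}$, we have $P=\Lambda(U+V)$ and $Qe^{-s}=-\Lambda V$ for $\Re(s)>-\rho$. In this representation we set $R=0$.

*Second representation.* Let $P,Q$ be any real polynomials with $\deg Q\le M$, and put $F=Pe^s+Q$. Then $F^{(M+1)}=e^sH(s)$, and the map $P\mapsto H$ is a degree-preserving bijection of polynomials. Let $K(t)=H(-\rho t)$, and let $R$ be the Taylor polynomial of degree $M$ of $F$ at $-\rho$. Use the kernel $\kappa_2$ and
$$\Lambda(s)=\frac{\rho^{M+1}t_+^r}{M!}\Big(1+\frac{s}{\rho t_+}\Big)^M.$$
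Taylor's formula, based at $-\rho$ for $F$ and at $-\infty$ for $Pe^s$, gives
$$F=R+\Lambda U,\qquad Pe^s=\Lambda(U+V),\qquad Q=R-\Lambda V.\tag{6}$$

*The constraints.* Fix a real polynomial $\chi$ with $\chi\equiv1\pmod A$ and $\chi\equiv0\pmod B$. For an analytic function $\varphi$, let $[\varphi]_i$ be the coefficient of $s^i$ in its remainder modulo $AB$, that is, in its Hermite interpolant of degree at most $r$. The residue theorem gives $[\chi e^{cs}]_r=\theta$. In both representations,
$$A\mid P\ \text{ and }\ B\mid Q\quad\Longleftrightarrow\quad[V+\chi U]_i=[(1-\chi)R/\Lambda]_i\quad(0\le i\le r).\tag{7}$$

### 3.3 Limit of the Constraints

Put $w(t)=t^a(1-t)^le^{-\rho t}$, $\delta=(4ky(y-1))^{-1/2}$ and $I_\pm=\{t\in\mathbb R:|t-t_\pm|\le k^{-1/3}\}$. By Laplace's method, the integrals of $w$ over $I_+$ and $I_-$ are asymptotic to
$$Z=\sqrt{2\pi}\,\delta\,w(t_+),\qquad Z_-=\sqrt{2\pi}\,\delta e^{-y}w(t_-).$$
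Since $c/\delta^2=4ky^2e^{-y}$, equations (2) and (4) give the identity
$$Z/Z_-=-\theta\,(c/\delta^2)^r\,e^{c(\rho_k^*-\rho)}.\tag{8}$$
We normalize the left side of (7) by defining $L(K)\in\mathbb R^{r+1}$ with components
$$L_i(K)=\frac{i!\,[V+\chi U]_i}{Z(-\beta\delta)^i},\qquad 0\le i\le r .$$

**Lemma 3.** *Let $|\rho-\rho_k^*|\le1$, and let $K=(1-t)^l\varphi(t)$ be a polynomial depending on $k$. Assume that there are numbers $\gamma$, and polynomials $\hat q$ of bounded degree with bounded coefficients, such that*

- *(a) $\varphi(t_++\delta x)=\hat q(x)+o(1)(1+|x|)^C$ uniformly on $I_+$;*
- *(b) $\varphi(t)=(-c/\delta)^r\big(\gamma+o(1+|\gamma|)\big)$ uniformly on $I_-$;*
- *(c) the parts of the integrals $U,V$ outside $I_\pm$ are $o\big(|Z|\delta^r(1+|\gamma|)\big)$.*

*Then, for either kernel, $U=O(|Z|\delta^r(1+|\gamma|))$ and*
$$L(K)=\Big(\mu_0(\hat q),\dots,\mu_{r-1}(\hat q),\ \mu_r(\hat q)-r!\,e^{c(\rho-\rho_k^*)}\gamma\Big)+o(1+|\gamma|).$$

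*Proof.* On $I_+$ put $t=t_++\delta x$ and $s=z/\delta$, with $z$ bounded. Then $w(t)/w(t_+)\to e^{-x^2/2}$, and this ratio is at most $Ce^{-x^2/4}$. Also $\kappa\to e^{-\beta xz}$ and $|\kappa|\le Ce^{C|x|}$. For $\kappa_2$ this uses $1/(\lambda t_+^2)=t_-/t_+$.

Hence the part of $V$ over $I_+$ equals $Z\mathcal V(\delta s)$, where $\mathcal V$ is analytic and
$$\mathcal V(z)=(2\pi)^{-1/2}\int_{\mathbb R}\hat q(x)e^{-\beta xz-x^2/2}dx+o(1)$$
locally uniformly in $z$. Taylor's formula gives
$$[\mathcal V(\delta s)]_i=\frac{\delta^i}{i!}\mathcal V^{(i)}(0)+O(\delta^{r+1})=\frac{(-\beta\delta)^i}{i!}\big(\mu_i(\hat q)+o(1)\big).$$

On $I_-$ we have $\kappa\to\beta^re^{cs}$ by (4). Therefore (8) gives
$$U(s)=-\theta^{-1}Z(-\beta\delta)^re^{c(\rho-\rho_k^*)}\big(\gamma e^{cs}+o(1+|\gamma|)\big).$$
For $i<r$ this contributes $O(\delta(1+|\gamma|))$ to $L_i$. Since $[\chi e^{cs}]_r=\theta$, it contributes the stated term to $L_r$. ∎

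For a polynomial $q$, write $\hat q(x)=q(t_++\delta x)$. Let $\mathcal M_1(\rho)$ and $\mathcal M_2(\rho)$ be the linear maps $\hat q\mapsto L((1-t)^lq)$ on polynomials of degree at most $r$, for the two kernels.

**Corollary 4.** *Uniformly for $|u|\le1$, both maps $\mathcal M_j(\rho_k^*+u)$ converge to*
$$\mathcal M_\infty(u):\ \hat q\mapsto\big(\mu_0(\hat q),\dots,\mu_{r-1}(\hat q),\ \mu_r(\hat q)-r!\,e^{cu}\hat q_r\big),$$
*where $\hat q_r$ is the coefficient of $x^r$. In the basis $\mathrm{He}_0,\dots,\mathrm{He}_r$, the limit is triangular with diagonal $0!,\dots,(r-1)!,\ r!(1-e^{cu})$.*

*Proof.* For bounded $\hat q$, conditions (a) and (b) hold with $\gamma=\hat q_r$. To check (c), note that $|q(t)|\le C\delta^{-r}(1+|t|)^r$ and $|Z|\ge C^{-k}$. On the segment from $t_*$ to a small fixed $\eta>0$, the integrand is at most $(C\eta)^k$, which is negligible. On $[\eta,\infty)$ we have $|\kappa|\le Ce^{Ct}$. By the concavity of $S$, the remaining integrals outside $I_\pm$ are $O(|Z|e^{-k^{1/3}/C})$. Finally, $\mu_i(\mathrm{He}_j)=0$ for $i<j$, and $\mu_j(\mathrm{He}_j)=j!$. ∎

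## 4. Main Results

We first construct the multiple-root design from the first representation. We then use the second representation to compare it with every other controller.

### 4.1 Construction of the Multiple-Root Design

**Proposition 5.** *For large $k$ there is a real $\rho_k$ with $|\rho_k-\rho_k^*|\le1$ and $W_k(-\rho_k)=0$. For any choice of such numbers, $\rho_k-\rho_k^*\to0$, and the following holds for large $k$. The solution of (3) at $\sigma=-\rho_k$ is unique up to a factor and has $\deg X=k-\varepsilon$. Its characteristic function has no roots in $\Re(s)>-\rho_k$, and $\alpha_k\le-\rho_k$.*

*Proof.* Consider the pairs $(P,Q)$ with $\deg P\le N-\varepsilon$ and $\deg Q\le M$ for which $P+Qe^{-s}$ vanishes to order $\nu$ at $-\rho$. In the second representation these are exactly the pairs with $R=0$ and $K=(1-t)^lq$, $\deg q\le r$. They form a space of dimension $r+1$. The map defined by (5) is injective, so it parametrizes the same space. By (7),
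$$W_k(-\rho)=0\iff\det\mathcal M_1(\rho)=0\iff\det\mathcal M_2(\rho)=0.\tag{9}$$

By Corollary 4, $\det\mathcal M_1$ changes sign on $[\rho_k^*-1,\rho_k^*+1]$, and all its zeros there are $\rho_k^*+o(1)$. At such a zero the null space is one-dimensional and tends to the span of $\mathrm{He}_r$. The zeros of $\mathrm{He}_r$ are real and simple. So for large $k$ the corresponding $q$ has $r$ real zeros, all equal to $t_++O(\delta)$. In particular $q(0)\ne0$, which gives $\deg X=k-\varepsilon$. By (5) and Lemma 2 there are no roots in $\Re(s)>-\rho_k$. This completes the proof if $\varepsilon=0$.

If $\varepsilon=1$, replace $X$ by $(1+\eta s)X$ with $\eta>0$. After normalization this is a controller of order $k$. Fix $\sigma>-\rho_k$. We claim that
$$\limsup_{s\to\infty,\ \Re(s)\ge\sigma}|Qe^{-s}/P|<1.$$
This is clear if $M<N-1$. If $M=N-1$, then $a=l$, and the claim follows from the leading coefficients in (5) and $|q(1)|\le|q(0)|$.

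Since $|1+\eta s|\ge1-\eta|\sigma|$ in $\Re(s)\ge\sigma$, any roots in this half-plane stay in a fixed disk for small $\eta$. By uniform convergence on that disk, there are none for sufficiently small $\eta$. Hence $\alpha_k\le\sigma$. ∎

### 4.2 Global Optimality of the Design

Consider any controller of order $k$ with no characteristic roots in $\Re(s)>-\rho$, and use the second representation. By Lemma 1, after multiplying $F$ by a positive constant,
$$K(t)=\prod_{i=1}^N(\tau_i-t),\qquad\zeta_i:=\tau_i-1,\quad\Re(\zeta_i)\ge0,$$
$$F(s)=\sum_{j\ge0}c_j(1+s/\rho)^j,\qquad c_j\ge0 .$$
Put $g(t)=t^Me^{-\rho t}K(t)$ and $\mathrm{e}(\zeta)=\min(1,\Re(\zeta)+|\zeta|^2)$.

We need two inequalities for $\tau=1+\zeta$ with $\Re(\zeta)\ge0$:
$$\frac{|\tau-t|}{|\tau-t'|}\le\max\Big(1,\frac{t-1}{1-t'}\Big)\qquad(t'<1\le t),\tag{10}$$
$$\frac{|\tau-t|}{|\tau-t_-|}\le\frac{t-1}{1-t_-}\exp\big(-\mathrm e(\zeta)/C\big)\qquad(t\in I_+).\tag{11}$$
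The first follows from $|\tau-t|^2\le|\zeta|^2+(t-1)^2$ and $|\tau-t'|^2\ge|\zeta|^2+(1-t')^2$. For the second, put $u=1-t_-$ and $v=t-1$. Then $v>u+1/4$ for large $k$, and
$$1-\frac{|1-\zeta/v|^2}{|1+\zeta/u|^2}=\frac{2\Re(\zeta)(u^{-1}+v^{-1})+|\zeta|^2(u^{-2}-v^{-2})}{|1+\zeta/u|^2}\ge \mathrm e(\zeta)/C .$$

The next lemma does not use the assumption $\theta\ne0$.

**Lemma 6.** *For any sequence of such controllers with $\rho=\lambda k+O(\ln k)$, the following holds for large $k$.*

1. *$\rho\le\lambda k+C$.*
2. *The parts of $U,V$ outside $I_\pm$ are $O(e^{-k^{1/3}/C}g(t_-))$.*
3. *$\sum_i\mathrm e(\zeta_i)\le C\ln k$, and at most $C$ of the $\tau_i$ satisfy $|\tau_i-t_+|\le k^{-1/4}$.*
4. *$\sum_{j\le M+2}c_j=o(\Lambda(0)U(0))$.*

*Proof.* Let $\tilde U$ and $\tilde V$ be the integrals of $g(t)(1+s/(\rho t))^M$ over the paths of $U$ and $V$. They equal $\Lambda U$ and $\Lambda V$ up to a common constant. The ratio $\tilde U/U=\tilde V/V$ is bounded above and below in modulus.

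*Step 1: the interval $(0,1)$.* Here $g>0$ and
$$\frac{(\ln g)'(t)}{1-t}=\frac Mt+\frac{M-\rho}{1-t}-\sum_i\frac{1+\Re(\zeta_i)/(1-t)}{|\tau_i-t|^2}.$$
Each term of the sum increases with $t$, and $\rho>M$. So the derivative of the right side is at most $-M$. Moreover
$$M/t-\rho-N/(1-t)\le(\ln g)'\le M/t-\rho.$$
Thus $g$ has a unique maximizer $t_0\in[0.3,0.76]$, and
$$g(t)\le g(t_0)e^{-k(t-t_0)^2/C}\qquad(0\le t\le1).\tag{12}$$
Since $|(\ln g)''|\le Ck$ on $[0.2,0.8]$, it follows that $\tilde U(0)\asymp g(t_0)k^{-1/2}$.

On the segment from $-s/\rho$ to a small fixed $\eta>0$ we have $|K(t)|\le C^kK(t_0)$. This segment therefore contributes at most $(C\eta)^kg(t_0)$. On $[\eta,1]$ the factor $(1+s/(\rho t))^M$ tends uniformly to $e^{s/(\lambda t)}$. By (12),
$$\tilde U(s)/\tilde U(0)=e^{s/(\lambda t_0)}+o(1).\tag{13}$$

*Step 2: the interval $[1,\infty)$.* For $1\le t\le2-t_-$ put $t'=\min(2-t,1/\lambda)$. Then $|K(t)|\le K(t')$ by (10). Also
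$$\ln(t/t')-\lambda(t-t')\le-1/C.$$
If $t'=1/\lambda$, this holds because $1/\lambda<1$ is the unique maximizer of $\ln t-\lambda t$. Otherwise the left side is $\ln\frac{1+x}{1-x}-2\lambda x$, with $1-1/\lambda\le x\le1-t_-$. This function is convex on $[0,1)$, vanishes at $0$ and is less than $-0.17$ at $1-t_-$. We conclude that $|g(t)|\le e^{-k/C}g(t_0)$ on $[1,2-t_-]$.

For $t\ge2-t_-$ put $\tilde w(t)=t^M|1-t|^Ne^{-\rho t}$ and $\Omega=e^{c(\lambda k-\rho)}$. By (10), the equality $S(t_+)=S(t_-)$ and the concavity of $S$,
$$\frac{|g(t)|}{g(t_-)}\le\frac{\tilde w(t)}{\tilde w(t_-)}\le C\Omega\exp\big(-k\min(|t-t_+|,|t-t_+|^2)/C\big).\tag{14}$$

*Step 3: one pole of the plant.* Let $A(p)=0$. By (6) and (13),
$$|\tilde V(p)|=|\tilde U(p)|\asymp g(t_0)k^{-1/2}.\tag{15}$$
Comparison with Step 2 gives $g(t_0)\le C\Omega g(t_-)$. Since $g(t_-)\le g(t_0)$, we get $\Omega\ge1/C$, which is assertion 1. Since $\Omega\le k^C$, inequality (12) gives $|t_0-t_-|\le C(\ln k/k)^{1/2}$. Assertion 2 now follows from Steps 1 and 2.

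*Step 4: the zeros of $K$.* By (15) and assertion 2, there is $t_1\in I_+$ with $|g(t_1)|\ge g(t_-)/k$. By (14),
$$\prod_i\frac{|\tau_i-t_1|\,(1-t_-)}{|\tau_i-t_-|\,(t_1-1)}=\frac{|g(t_1)|\,\tilde w(t_-)}{g(t_-)\,\tilde w(t_1)}\ge k^{-C}.$$
By (11), each factor is at most $\exp(-\mathrm e(\zeta_i)/C)$. It is at most $Ck^{-1/4}$ if $|\tau_i-t_+|\le k^{-1/4}$. This proves assertion 3.

*Step 5: the Taylor coefficients.* We have $\Lambda U=\sum_{j>M}c_j(1+s/\rho)^j$. Normalize the numbers $c_j$, $j>M$, to a probability distribution. By (13) and (4), the moment generating function of $j/\rho$ tends to $e^{t_+s}$. Hence $j/k$ tends in probability to $\lambda t_+=2.86\ldots$

Suppose that $c_j>c_{j+2}$ for some $j\le2.2k$. Then Lemma 1 gives $c_{i+2}\le c_i$ for all $i\ge j$. The mass of $[2.8k,2.9k]$ is then at most the mass of its translate by $-2\lfloor k/4\rfloor$, which is impossible for large $k$. So $c_j\le c_{j+2}$ for $j\le2.2k$, and
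$$\sum_{j\le M+2}c_j\le\sum_{M<j\le2M+4}c_j=o(\Lambda(0)U(0)).\qquad∎$$

**Proposition 7.** *Let $\rho_k$ be as in Proposition 5. For large $k$, if a controller of order $k$ has no characteristic roots in $\Re(s)>-\rho_k$, then $\varepsilon=0$ and the controller satisfies (3) at $\sigma=-\rho_k$.*

*Proof.* Suppose that there are counterexamples for infinitely many $k$. We take $\rho=\rho_k$ and pass to subsequences freely.

*Step 1: exactly $r$ zeros of $K$ are near $t_+$.* Call $\tau_i$ *near* if $|\tau_i-t_+|\le k^{-1/4}$, and *far* otherwise. By Lemma 6 we may assume that the number $J$ of near zeros is constant. Let $q$ be a real polynomial with exactly these zeros, scaled so that the coefficient vector of $\hat q$ has norm one. We may assume that $\hat q\to\hat q_\infty\ne0$. Write
$$K(t)=(1-t)^lq(t)E(t),$$
and multiply $F$ by a real constant so that $E(t_+)=1$. On $I_\pm$,
$$\frac{E'}{E}=\sum_{\rm far}\Re\Big(\frac1{1-t}-\frac1{\tau_i-t}\Big)+O(1).$$
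A term with $|\zeta_i|\le1/4$ equals $\Re(\zeta_i)/(1-t)^2+O(|\zeta_i|^2)$, which is $O(\mathrm e(\zeta_i))$. There are $O(\ln k)$ other terms, each of size $O(k^{1/4})$. Thus $E'/E=O(k^{1/4}\ln k)$, and $E(t)=E(t_\pm)(1+o(1))$ on $I_\pm$.

So conditions (a) and (b) of Lemma 3 hold with
$$\gamma=E(t_-)\,q(t_-)\,(-\delta/c)^r .$$
Condition (c) follows from Lemma 6(2), because $|g(t_-)|\le k^C|Z\gamma|$.

We have $|R(s)|\le C\sum_{j\le M}|c_j|$ and $\Lambda(s)\asymp\Lambda(0)$. Hence (7) gives
$$\|L(K)\|\le C(1+|\gamma|)\,\frac{\sum_{j\le M}|c_j|}{|\Lambda(0)U(0)|},\tag{16}$$
which is $o(1+|\gamma|)$ by Lemma 6(4). The last component in Lemma 3 now shows that $\gamma$ is bounded. The other components give $\mu_i(\hat q_\infty)=0$ for $i<r$. Therefore $\deg\hat q_\infty\ge r$, and at least $r$ near zeros are within $O(\delta)$ of $t_+$.

Next, the definitions give
$$\frac1{E(t_-)}=(-\omega)^{-l}\prod_{\rm far}\frac{\tau_i-t_+}{\tau_i-t_-},\qquad q(t_-)\asymp\prod_{\rm near}\frac1{\delta+|\tau_i-t_+|}.\tag{17}$$
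By (10), the first formula yields $|E(t_-)|\ge1/C$. Since $\gamma$ is bounded, $q(t_-)=O(\delta^{-r})$. In the second product at least $r$ factors are of order $\delta^{-1}$, and every factor tends to infinity. Hence $J=r$.

It follows that $\hat q_\infty=b\,\mathrm{He}_r$ with $b\ne0$, and that $q(t_-)(-\delta/c)^r\to b$. Since $\rho_k-\rho_k^*\to0$, the last component in Lemma 3 gives $\gamma\to b$. Thus
$$E(t_-)\to1.\tag{18}$$

*Step 2: the far zeros.* There are $N-r=l+\varepsilon$ of them. If $\varepsilon=0$, then (11), (17) and (18) give $\sum_{\rm far}\mathrm e(\zeta_i)\to0$.

If $\varepsilon=1$, the number of real far zeros has the parity of $l+1$. By the signs in (17) and (18), the number of those below $t_+$ has the parity of $l$. So there is a real far zero $\tau_\infty>t_+$. Its factor in (17) lies in $(0,1)$. Then (11) and (18) show that $\tau_\infty\to\infty$, and that $\sum\mathrm e(\zeta_i)\to0$ over the other $l$ far zeros.

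In both cases, after renumbering,
$$E(t)=\text{const}\cdot\Big(1-\frac t{\tau_\infty}\Big)^\varepsilon\prod_{i=1}^l\Big(1+\frac{\zeta_i}{1-t}\Big),\qquad
\Delta:=\frac\varepsilon{\tau_\infty}+\sum_{i=1}^l\big(\Re(\zeta_i)+|\zeta_i|^2\big)\to0,$$
where the terms containing $\tau_\infty$ are omitted if $\varepsilon=0$.

If some $\zeta_i=0$, then $F^{(M+1)}(-\rho)=0$, and $R=0$ by the remark after Lemma 1. So $\Delta=0$ would give $\varepsilon=0$, $R=0$ and $(1-t)^l\mid K$, which is the conclusion of the proposition. Hence $\Delta>0$. We now repeat the estimates on the scale $\Delta$.

*Step 3: $L(K)=o(\Delta)$.* This is clear if $R=0$, so we may assume that no $\zeta_i$ vanishes. With $\xi=1+s/\rho$, the function $F^{(M+1)}$ is a constant multiple of
$$e^{\rho\xi}\prod_{i=1}^N(1+\xi/\zeta_i)=1+b_1\xi+b_2\xi^2+\cdots .$$
From $\zeta_1,\dots,\zeta_l$ form $\lfloor l/2\rfloor$ disjoint pairs $(\zeta,\zeta')$, each conjugate or real. The real linear factors and the conjugate quadratic factors have nonnegative coefficients. By the Cauchy–Schwarz inequality,
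$$b_2\ge\sum_{\rm pairs}\frac1{\zeta\zeta'}\ge\frac{\lfloor l/2\rfloor^2}{\sum_{\rm pairs}\zeta\zeta'}\ge\frac{k^2}{C\Delta}.$$
Therefore $c_{M+1}/c_{M+3}=(M+2)(M+3)/(2b_2)\le C\Delta$. Lemma 1 then gives $|c_j|\le C\Delta|c_{j+2}|$ for all $j\le M$. By (16) and Lemma 6(4), $L(K)=o(\Delta)$.

*Step 4: the first variation.* The sum $\sum_{i\le l}\zeta_i$ is real, so it is $O(\Delta)$. Fix a small $\eta>0$. Expanding the logarithms of the factors $1+\zeta_i/(1-t)$ and using $E(t_+)=1$, we get
$$|E(t)-1|\le C\Delta(1+|t|)\qquad(t\in\mathbb C,\ |1-t|\ge\eta).$$
By Cauchy's estimate, $E'=O(\Delta)$ on $I_\pm$. In the other direction, (11), (17) and the inequality $(\tau_\infty-t_-)/(\tau_\infty-t_+)\ge1+c/\tau_\infty$ give
$$E(t_-)-1\ge\Delta/C .$$

Apply Lemma 3 to the polynomial $K_1=\big(K-(1-t)^lq\big)/\Delta$, for which $\varphi=(E-1)q/\Delta$. Condition (a) holds with the zero polynomial. Condition (b) holds with
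$$\gamma_1=b\,(E(t_-)-1)/\Delta\asymp1.$$
For $|1-t|\ge\eta$, condition (c) is checked as in Corollary 4. For $|1-t|\le\eta$, the maximum principle gives $|K_1|\le C\delta^{-r}\eta^l$, and this contribution is negligible when $\eta$ is small. Together with Step 3, we obtain
$$\mathcal M_2(\rho_k)\hat q=L(K)-\Delta L(K_1)=\Delta\big((0,\dots,0,r!\,\gamma_1)+o(1)\big).\tag{19}$$

By (9), $\mathcal M_2(\rho_k)$ has a left null vector $v$ of norm one. Every limit of these vectors is a left null vector of $\mathcal M_\infty(0)$, whose first $r$ rows are linearly independent. So the last component satisfies $|v_r|\ge1/C$. Multiplying (19) by $v$ and dividing by $\Delta$ gives $0=r!\,v_r\gamma_1+o(1)$, a contradiction. ∎

### 4.3 The Optimal Relative Stability Boundary

We return to a general delay.

**Theorem 8.** *Let $A,B,d$ be as in Section 2, and let $h>0$ satisfy $\theta(h)\ne0$. There is $k_0$ such that the following holds for all $k\ge k_0$.*

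1. *$W_k$ has exactly one real zero $\sigma_k$ with $|h\sigma_k+\rho_k^*|\le1$, and $\alpha_k=\sigma_k$. The boundary $\Re(s)=\sigma_0$ can be achieved with order $k$ if and only if $\sigma_0>\sigma_k$.*
2. *If $\varepsilon=0$, exactly one controller attains $\alpha_k$. It is the solution of (3) at $\sigma_k$, which assigns a root of multiplicity $2k+d+2$.*
3. *If $\varepsilon=1$, no controller attains $\alpha_k$. The infimum is approached by $Y/((1+\eta s)X)$ as $\eta\downarrow0$, where $(X,Y)$ solves (3) at $\sigma_k$.*

*Moreover, as $k\to\infty$,*
$$-h\alpha_k=(2k+d+2-\varepsilon)\sinh\psi-\tanh\psi\left[(n+m-1)\ln\frac{4k\cosh^2\psi}{h}+(n-m-d-\varepsilon)\psi+\ln|\theta(h)|\right]+o(1).$$

*Proof.* Rescale to $h=1$. For any choice of $\rho_k$, Proposition 5 gives $\alpha_k\le-\rho_k$ and Proposition 7 gives $\alpha_k\ge-\rho_k$ for large $k$. Applying this to the smallest and the largest choice shows that they coincide. Assertions 2 and 3 follow from the same two propositions. The expansion is the statement $\rho_k-\rho_k^*\to0$. ∎

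The exceptional delays admit a weaker conclusion.

**Corollary 9.** *For every $h>0$, including the zeros of $\theta$, we have $\lambda k-C\ln k\le-h\alpha_k\le\lambda k+C$ for large $k$.*

*Proof.* Take $h=1$. If a controller has spectral abscissa $\alpha\le-\lambda k$, apply Lemma 6(1) with $\rho=\min(-\alpha,\lambda k+\ln k)$. This gives the upper bound.

For the lower bound, require $X$ to contain a fixed factor $s-p$. This gives the problem of Section 2 for $(s-p)A$, with order $k-1$ and with $d+1$ in place of $d$. As $p\to+\infty$, the residue at $p$ in (1) tends to infinity and the other residues tend to zero. So Theorem 8 applies for a large fixed $p$. ∎

## 5. Examples

In the first example the plant is $e^{-s}/s$ and $d=0$. Here $r=0$ and $\theta=1$, and the real zero of $W_k$ is the negative of the real pole of a Padé approximant of $e^s$. Table 1 shows that (2) approximates this zero well even at low orders.

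*Table 1. The real zero of $W_k$ and its approximation.*

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| zero of $W_k$ | −1 | −2 | −3.638 | −4.644 | −6.287 | −7.293 |
| $-\rho_k^*$ | −0.982 | −1.988 | −3.633 | −4.639 | −6.284 | −7.290 |

In the second example $B=1$ and all poles are real. This class contains chains of integrators and the linearized inverted pendulum. Then $\theta(h)$ is the impulse response of $1/A$ at time $ch$, which is positive. Theorem 8 therefore applies to every delay, and among large orders the optimum is attained exactly at the even ones.

Measuring the full state of such a plant changes $d$ from $0$ to $n-1$. By Theorem 8, this improves the optimal decay rate by only
$$(n-1)(\sinh\psi+\psi\tanh\psi)/h+o(1)\approx1.006\,(n-1)/h .$$

In the third example $A=s^2+\omega_0^2$ and $B=1$, so that $\theta(h)=\sin(c\omega_0h)/\omega_0$. The exceptional delays are the multiples of $\pi/(c\omega_0)$. The parity of the large orders that admit an optimal controller switches at each of them.

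## 6. Concluding Remarks

For a strictly proper SISO dead-time loop with $\theta(h)\ne0$, we found the global optimum of the spectral abscissa at all sufficiently large controller orders. The nonconvex minimization reduces to finding one real zero of a polynomial and solving one linear system. Asymptotically, two more controller states add about $2.651/h$ to the decay rate. Each pole or zero of the plant beyond the first costs about $0.5524\,(\ln k)/h$.

Three cases remain open. The proof gives no explicit value of $k_0$, so it does not certify optimality at a particular low order. At the zeros of $\theta$ we have only Corollary 9. Bi-proper loops, which are of neutral type, are not covered.

A root of high multiplicity is very sensitive to perturbations, and a fast asymptotic decay rate does not bound the transient. The value $\alpha_k$ is therefore best used as the limit against which a relative stability requirement is checked.
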